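\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\B{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title[Efficiency Bounds for IV-QR]{Efficiency Bounds for Instrumental Variables Quantile Regression with Many Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{\sc Abstract}
With a fixed number of instruments, smoothing improves instrumental variables quantile regression only at second order. We show that with many weak instruments it matters at first order, and we determine how accurate any estimator can be. With $n$ observations, $K$ instruments, concentration parameter $\mu^2$, and an error density of smoothness $s$, the minimax rate is
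\[
\frac1\mu+\min\left\{\Big(\frac{K}{\mu^4}\Big)^{1/3},\ \frac{\sqrt K}{\mu^2}\Big(\frac{n}{\mu^2}\Big)^{1/(4s)}\right\},
\]
apart from a logarithm when both $K$ and $\mu$ are small. This can be polynomially slower than the rate in linear IV. When $\mu^2$ is proportional to $K$ and the first stage has a stable shape, we find the exact asymptotic minimax variance. It is attained by a data-driven jackknife estimator whose first-stage smoother solves an integral equation. In contrast, the kernel first stage suggested by fixed-$K$ theory gives a variance that diverges as the bandwidth shrinks.

\section{Introduction}

Many empirical designs supply a large number of instruments, each of them weak. Randomly assigned judges are a leading example. In instrumental variables quantile regression (IV-QR), the best combination of the instruments is given by the Jacobian of the moment conditions. This Jacobian involves the error density at one point, so estimating it requires smoothing. Kaplan and Sun (2017, \S2.1) warn that the resulting noise may cancel the benefit of optimal weighting, particularly when there are many instruments. They recommend a least squares first stage instead and leave the analysis open. We take up the question behind theirs: when the instruments are many and weak, what is the best that any procedure can do?

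We give three results. First, we find the minimax rate of estimation (Theorem \ref{thm:rate}). With $K$ instruments and concentration parameter $\mu^2$, linear IV attains the rate $1/\mu+\sqrt K/\mu^2$. In IV-QR, $K$ is replaced by $K/h_n$, where $h_n$ is an explicit bandwidth. Quantile IV is thus a harder problem than mean IV, and the smoothness of the error density enters the rate. For example, if $\mu^2=K=n^{1/3}$ and the density has two bounded derivatives, no estimator converges uniformly faster than $K^{-1/3}$, while the linear rate is $K^{-1/2}$.

Second, we find the exact efficiency bound along many-instrument sequences whose first stage has a stable shape (Theorem \ref{thm:bound}). Decompose the first stage into its canonical components, and let $\lambda_l$ be the concentration parameter per instrument of component $l$. Each component contributes the fraction $\lambda_l/(1+\lambda_l)$ of the information it would contribute if the first stage were known.

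Third, we attain this bound with a feasible estimator (Theorem \ref{thm:feasible}). Its first stage regresses a function of the outcome and the regressors on the instruments. That function is a fixed, continuous solution of an integral equation, and it can be learned from the data. Both procedures discussed by Kaplan and Sun can fall short of the bound by an arbitrarily large factor.

The IV-QR model is due to Chernozhukov and Hansen (2005, 2006). Smoothing is studied by Kaplan and Sun (2017), de Castro, Galvao, Kaplan, and Liu (2019), and Fernandes, Guerre, and Horta (2021). Alejo, Galvao, and Montes-Rojas (2021) interpret the Jacobian as a first stage. Chernozhukov and Hansen (2008) and Andrews and Mikusheva (2022) treat weak identification. These papers keep the number of instruments fixed.

The literature on many instruments starts from Bekker (1994). Jackknife estimators are developed by Angrist, Imbens, and Krueger (1999) and Chao et al.\ (2012), and Mikusheva and Sun (2022) show that $\mu^2/\sqrt K\to\infty$ is necessary for consistency. Newey and Windmeijer (2009) and Wang, Chan, and Ye (2025) cover many weak moments that are differentiable in the parameter. The closest efficiency results are for the linear model: Hahn (2002), Chioda and Jansson (2009), Koles\'ar (2018), and S\o lvsten (2020), the last of whom also uses nonlinear functions of residuals. Van der Laan, Kallus, and Bibaut (2025) give a convolution theorem for functionals of a nonparametric mean IV model. We borrow the device of a random first stage from Hahn (2002) and Chamberlain and Imbens (2004), and the nonparametric description of weak instruments from Andrews and Mikusheva (2022). The obstacle specific to quantiles is that the Jacobian is not the mean of any square-integrable function of the data.

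Section \ref{sec:setup} sets up the model and relates it to familiar estimators. Sections \ref{sec:rate} and \ref{sec:eff} derive the minimax rate and the efficiency bound. Section \ref{sec:ex} works out an example, and Section \ref{sec:conc} concludes. The proofs are in the appendix.

\section{Estimating Equations with Many Instruments}\label{sec:setup}

\subsection{Setup}
The model is
\[
Y_j=X_j'\beta_0+U_j,\qquad P(U_j<0\mid Z_j)=q,\qquad j=1,\dots,n,
\]
with $X_j\in\R^d$, $Z_j\in\R^K$, and $\beta_0\in\B=[-1,1]^d$. The dimension $d\ge2$ and the level $q\in(0,1)$ are fixed, while $K$ grows with $n$. Write
\[
\psi_\beta=1\{Y<X'\beta\}-q,\qquad m(\beta)=\E(Z\psi_\beta),\qquad \sigma^2=q(1-q),
\]
and let $\psi_{\beta,j}$ be the value of $\psi_\beta$ at observation $j$. The Jacobian of $m$ is
\[
J(\beta)=\E\left[ZX'f_{U|Z,X}\big(X'(\beta-\beta_0)\mid Z,X\big)\right].
\]
The smoothed estimating equations (SEE) of Kaplan and Sun (2017) replace the indicator by $G((X'\beta-Y)/h)$. We take $G'$ to be a kernel of bounded variation, supported on $[-1,1]$, with $\int G'=1$ and $\int v^kG'(v)\,dv=0$ for $1\le k\le r-1$. Differentiating the SEE gives the estimator
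\begin{equation}\label{eq:Jhat}
\hat J_h(\beta)=\text{sample mean of }\ Z_jX_j'\,h^{-1}G'\big((X_j'\beta-Y_j)/h\big).
\end{equation}

\subsection{Comparison with other estimators}
With standardized instruments, consider the jackknife equations
\begin{equation}\label{eq:jack}
\sum_i\Big[\sum_{j\ne i}g(Y_j,X_j)Z_j'Z_i\Big]\psi_{\beta,i}=0 .
\end{equation}
The bracket is proportional to a leave-one-out fitted value from regressing $g(Y,X)$ on $Z$. The choice $g=X$ is the least squares first stage. The choice $g=Xh^{-1}G'((X'\tilde\beta-Y)/h)$, with a pilot estimate $\tilde\beta$, is the two-step procedure based on \eqref{eq:Jhat}. For fixed $K$, the second choice is efficient as $h\to0$ slowly. But it estimates $K$ coefficients from only about $nh$ observations. We show that part of this cost is unavoidable, and we find the best $g$.

\section{Minimax Rate of Estimation}\label{sec:rate}

Fix $s>0$ and a constant $L$. Let $\mathcal P_n$ be the class of distributions satisfying the following assumptions.

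\begin{assumption}\label{a:model}
The observations are iid and follow the model of Section \ref{sec:setup}.
\end{assumption}

\begin{assumption}\label{a:Z}
$\|X\|\le L$, $\|Z\|^2\le LK$, and the eigenvalues of $\E(ZZ')$ are at most one.
\end{assumption}

\begin{assumption}\label{a:f}
The density $f_{U|Z,X}(\cdot\mid z,x)$ and its first $\lceil s\rceil-1$ derivatives are bounded by $L$. The last of these functions is H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$.
\end{assumption}

\begin{assumption}\label{a:id}
$\|m(\beta)\|\ge\pi\|\beta-\beta_0\|$ for all $\beta\in\B$, where $\pi=\mu/\sqrt n$.
\end{assumption}

Assumption \ref{a:Z} covers scaled dummies for groups of comparable size, and it allows exogenous regressors. Assumption \ref{a:f} is a uniform version of the smoothness used by Kaplan and Sun (2017). Assumption \ref{a:id} makes $\mu^2$ the counterpart of the concentration parameter in linear IV. Define
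\begin{equation}\label{eq:rate}
b_n=\pi^{1/s},\qquad \kappa_n=\Big(\frac K{\mu^4}\Big)^{1/3},\qquad h_n=\max(b_n,\kappa_n),\qquad
\epsilon_n=\frac1\mu+\frac{\sqrt{K/h_n}}{\mu^2}.
\end{equation}
This $\epsilon_n$ equals the expression in the abstract.

To construct an estimator, choose an integer $r\ge s$ and split the sample into three equal parts.
\begin{enumerate}
\item On the first part, let $\tilde\beta$ minimize $\sum_{i\ne j}Z_i'Z_j\psi_{\beta,i}\psi_{\beta,j}$ over $\B$.
\item On the second part, compute $\hat J_h(\tilde\beta+ht)$ for each $t\in\{0,1/r,\dots,(r-1)/r\}^d$. Let $\Pi_h$ be the orthogonal projection of $\R^K$ onto the span of all their columns.
\item On the third part, let $\hat m(\beta)$ be the sample mean of $Z_j\psi_{\beta,j}$. Let $\hat\beta$ minimize $\|\Pi_h\hat m(\beta)\|$ over $\{\beta\in\B:\|\beta-\tilde\beta\|\le h\}$.
\end{enumerate}
Here $h=c_1b_n$, for a small constant $c_1$ fixed in the proof. Several Jacobians are used because, with weak instruments, the direction of $J(\beta)$ can change completely within distance $h$.

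There is also a version that uses neither $\mu$ nor $L$, and uses $s$ only through $r\ge s$. Let $\mathcal H=\{2^{-k}:0\le k\le\log_2n\}$ and consider the set
\[
\Big\{\beta\in\B:\ \max_{h\in\mathcal H}\|\Pi_h\hat m(\beta)\|\le n^{-1/2}\log n\Big\}.
\]
Let $\hat\beta_A$ be a point of this set whose distance to $\tilde\beta$ is within $1/n$ of the infimum. If the set is empty, let $\hat\beta_A=\tilde\beta$.

\begin{theorem}\label{thm:rate}
There are positive constants $L_0$, $\pi_0$, and $c$, depending only on $(d,q,s)$, such that the following holds. Let $L\ge L_0$, $K\to\infty$, $K\le n$, and $K^{1/4}\le\mu\le\pi_0\sqrt n$.
\begin{enumerate}
\item[(i)] With the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P_n}P\big(\|\check\beta-\beta_0\|\ge c\,\epsilon_n\big)\ge1/4 .
\]
\item[(ii)] If $\mu h_n/\log n\to\infty$, then $\hat\beta-\beta_0=O_p(\epsilon_n)$ uniformly over $\mathcal P_n$.
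\item[(iii)] In all cases, $\hat\beta_A-\beta_0=O_p(\epsilon_n\log n)$ uniformly over $\mathcal P_n$.
\end{enumerate}
\end{theorem}

The condition in (ii) holds if either $K/(\mu\log^3n)\to\infty$ or $\mu^2\ge n^{1/(s+1)}\log^2n$. The lower bound is proved for a judge design with one binary treatment.

We have $\epsilon_n\to0$ exactly when $\mu^2/\sqrt K\to\infty$, as in linear IV. Above this threshold the two models differ. In the Bekker regime $\mu^2=K$, the linear rate is $K^{-1/2}$, whereas
\[
\epsilon_n\asymp
\begin{cases}
K^{-1/3}, & K\le n^{3/(2s+3)},\\
K^{-1/2}(n/K)^{1/(4s)}, & K> n^{3/(2s+3)}.
\end{cases}
\]
In this regime the linear rate is uniformly attainable only if $K$ is proportional to $n$.

The reason is that the instruments which shift treatment for individuals near quantile $q$ need not be those which shift it for everyone else. A weak first stage changes the conditional density by only about $\pi$. Assumption \ref{a:f} therefore allows it to be confined to a band of outcomes of width $\pi^{1/s}$. Only the observations in that band reveal which combination of instruments to use. The weaker the instruments, the narrower the band can be, until it is as narrow as the estimation error itself. This happens at width $\kappa_n$.

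\section{Efficiency Bound and the Optimal Smoother}\label{sec:eff}

We now consider sequences whose first stage does not concentrate in a shrinking band. The rate $K^{-1/2}$ is then attainable, and we ask for the best constant.

In this section $X=(1,D')'$, $\beta=(\alpha,\theta')'$, $W=(Y,D)$, and $Z\in\R^K$ contains only the excluded instruments. The law of $(W,Z)$ is $P_n$, and the law of $W$ converges to a fixed $P$. Write $\ip uv=\int uv\,dP$, with norm $\|u\|$. A kernel $\Gamma$ acts by $(\Gamma u)(w)=\int\Gamma(w,\tilde w)u(\tilde w)\,dP(\tilde w)$. Operations on vector-valued functions are coordinatewise.

Let $f(y\mid D)$ be the conditional density of $Y$ under $P$, and set $f_D=f(X'\beta_0\mid D)$ and $\psi_0=\psi_{\beta_0}$. For continuous $\varphi$, define
\[
\bar D=\frac{\E_P(f_DD)}{\E_P(f_D)},\qquad
\Lambda\varphi=\E_P\big[f_D\,(D-\bar D)\,\varphi(X'\beta_0,D)\big],\qquad
\gamma(w)=\Lambda\Gamma(\cdot,w).
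\]
The vector $\Lambda\varphi$ is the derivative of $\ip\varphi{\psi_\beta}$ with respect to $\theta$ after the intercept is profiled out.

\begin{assumption}\label{a:limit}
(i) $P$ has compact support $\mathcal W$. The density $f(y\mid D)$ is bounded and continuous in $y$, and $\E_P(f_D)>0$. (ii) $\Gamma$ is a continuous, symmetric, positive semidefinite kernel on $\mathcal W^2$ with $\Gamma1=0$, and $\ip\gamma{\gamma'}$ is nonsingular. (iii) $\beta_0$ is interior to $\B$ and is the unique $\beta\in\B$ with $\ip1{\psi_\beta}=0$ and $\Gamma\psi_\beta=0$.
\end{assumption}

\begin{assumption}\label{a:seq}
(i) The observations are iid from $P_n$, $K\to\infty$, and $K\log K=o(n)$. (ii) $\E Z=0$, $\E(ZZ')=I_K$, and $\|Z\|^2\le LK$, where $L\ge1$. (iii) $P_n(Y<X'\beta_n\mid Z)=q$ for some $\beta_n=(\alpha_n,\theta_n')'\to\beta_0$. (iv) Given $Z=z$, $W$ has density $1+\xi_n(w,z)$ with respect to $P$, and $\sup|\xi_n|\to0$. (v) With $\zeta_n(w)=\sqrt{n/K}\,\E[Z\xi_n(w,Z)]$, the kernel $\Gamma_n(w,\tilde w)=\zeta_n(w)'\zeta_n(\tilde w)$ converges uniformly to $\Gamma$.
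\end{assumption}

Assumption \ref{a:limit}(ii--iii) gives local and global identification. Assumption \ref{a:seq}(ii) takes the instruments to be standardized, as they can be when assignment probabilities are known. To interpret (v), note that
\[
\ip u{\Gamma_nu}=\frac nK\,\big\|\E[Zu(W)]\big\|^2 .
\]
For standardized $u$, this is the concentration parameter per instrument in the regression of $u(W)$ on $Z$. So (v) is Bekker's condition, imposed on all such regressions at once. By Mercer's theorem, $\Gamma(w,\tilde w)=\sum_l\lambda_l\varphi_l(w)\varphi_l(\tilde w)$ uniformly, with $\lambda_l>0$ and continuous orthonormal $\varphi_l$. These are the canonical components of the first stage.

\subsection{Variance for a given smoother}
Split the sample into parts of sizes $n_1=\lfloor n/\log K\rfloor$ and $n_2=n-n_1$. On part $k\in\{1,2\}$, let $\hat P_k$ denote the sample mean and let
\[
\hat\Gamma_k(u,v)=\frac nK\,\frac1{n_k(n_k-1)}\sum_{i\ne j}u(W_j)Z_j'Z_i\,v(W_i),
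\]
which has expectation $\ip u{\Gamma_nv}$. The pilot $\tilde\beta$ now minimizes $(\hat P_1\psi_\beta)^2+\hat\Gamma_1(\psi_\beta,\psi_\beta)$ over $\B$. For $g:\mathcal W\to\R^{d-1}$, let $\hat\beta(g)=(\hat\alpha(g),\hat\theta(g)')'$ minimize
\[
(\hat P_2\psi_\beta)^2+\|\hat\Gamma_2(g,\psi_\beta)\|^2
\quad\text{over }\{\beta\in\B:\|\beta-\tilde\beta\|\le K^{-1/5}\}.
\]
This is \eqref{eq:jack} together with one equation for the intercept.

\begin{theorem}\label{thm:normal}
Let Assumptions \ref{a:limit} and \ref{a:seq} hold. Let $g$ be bounded with $\ip g{\gamma'}$ nonsingular. Let $\hat g$ depend only on the first part of the sample, with $\|\hat g-g\|=o_p(1)$. Then $\sqrt K(\hat\theta(\hat g)-\theta_n)\overset{d}{\to}N(0,V(g))$, where
\[
V(g)=\ip g{\gamma'}^{-1}\Big[\sigma^2\ip g{\Gamma g'}+\sigma^2\ip g{g'}+\ip g{\psi_0}\ip{\psi_0}{g'}\Big]\ip\gamma{g'}^{-1}.
\]
\end{theorem}

The last two terms in the bracket are the cost of estimating the first stage. Consider the two-step choice with the intercept profiled out, $g_h=(D-\bar D)h^{-1}G'((X'\beta_0-Y)/h)$. As $h\to0$, both $\ip{g_h}{\gamma'}$ and $\ip{g_h}{\Gamma g_h'}$ converge to the nonsingular matrix
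\[
\Xi=\sum_l\lambda_l(\Lambda\varphi_l)(\Lambda\varphi_l)' .
\]
Fixed-$K$ theory would therefore predict the variance $\sigma^2\Xi^{-1}$. However, $\ip{g_h}{g_h'}$ is of order $1/h$, and
\begin{equation}\label{eq:blow}
hV(g_h)\to\sigma^2\Big(\int G'(v)^2dv\Big)\,\Xi^{-1}\E_P\big[f_D(D-\bar D)(D-\bar D)'\big]\Xi^{-1},
\end{equation}
which is positive definite. The variance of the two-step estimator is unbounded as $h\to0$. This confirms, at first order, the concern that Kaplan and Sun (2017) raise by analogy with Hwang and Sun (2018).

\subsection{The bound}
Let $g^*$ be the unique solution of the Fredholm equation
\begin{equation}\label{eq:fred}
g^*+\Gamma g^*=\gamma .
\end{equation}
It is continuous, since $\gamma$ and $\Gamma g^*$ are. Because $\Gamma\psi_0=0$, we have $\ip{g^*}{\psi_0}=0$. Hence $V(g^*)$ equals
\begin{equation}\label{eq:Vstar}
V^*=\sigma^2\ip\gamma{g^{*\prime}}^{-1}
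=q(1-q)\left[\sum_l\frac{\lambda_l}{1+\lambda_l}\,\lambda_l(\Lambda\varphi_l)(\Lambda\varphi_l)'\right]^{-1}.
\end{equation}
The next theorem shows that no estimator of any form does better in the minimax sense, even if it is told $P$ and $\Gamma$. A \emph{judge design} is one in which $Z$ encodes assignment to one of $K+1$ equally likely groups.

\begin{theorem}\label{thm:bound}
Let $(P,\Gamma)$ satisfy Assumption \ref{a:limit}, and let $K\to\infty$ with $K\log K=o(n)$. Let $\ell\ge0$ be bounded and continuous, with convex sublevel sets that are symmetric about zero. For every sequence of estimators $\check\theta_n$, there is a sequence of judge designs $P_n$ satisfying Assumption \ref{a:seq} with this $(P,\Gamma)$ such that
\[
\liminf_{n\to\infty}\E_{P_n}\ell\big(\sqrt K(\check\theta_n-\theta_n)\big)\ge\E\,\ell\big(N(0,V^*)\big).
\]
\end{theorem}

The least favorable designs have approximately Gaussian judge effects. Additional structure, such as a sparse first stage, may permit a smaller variance.

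\subsection{A feasible efficient estimator}
Although the $K$ first-stage coefficients cannot be estimated accurately, $\Gamma$ can. We solve a discretized version of \eqref{eq:fred} on the first part of the sample. Let $h=1/\log K$ and
\[
\hat k=h^{-1}G'\big((X'\tilde\beta-Y)/h\big),\qquad \hat D=\hat P_1(D\hat k)/\hat P_1\hat k .
\]
Cover a fixed cube containing $\mathcal W$ by $M=O(h^{-d})$ disjoint cubes of side $h$, with indicators $\iota_1,\dots,\iota_M$. Let $\hat A$ be the $M\times M$ matrix and $\hat b$ the $M\times(d-1)$ matrix given by
\[
\hat A_{kl}=1\{k=l\}\big(\hat P_1\iota_l+K^{-1/5}\big)+\hat\Gamma_1(\iota_k,\iota_l),\qquad
\hat b_{l\cdot}=\hat\Gamma_1\big(\iota_l,(D-\hat D)'\hat k\big).
\]
Set $\hat g=\hat b'\hat A^{-1}(\iota_1,\dots,\iota_M)'$ and $\hat V=\sigma^2(\hat b'\hat A^{-1}\hat b)^{-1}$.

\begin{theorem}\label{thm:feasible}
Along every sequence satisfying Assumptions \ref{a:limit} and \ref{a:seq},
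\[
\sqrt K\big(\hat\theta(\hat g)-\theta_n\big)\overset{d}{\to}N(0,V^*)\qquad\text{and}\qquad\hat V\overset{p}{\to}V^* .
\]
\end{theorem}

Together, Theorems \ref{thm:bound} and \ref{thm:feasible} show that $V^*$ is the exact asymptotic minimax variance. They also justify the usual Wald intervals based on $\hat V$.

\section{Example: A Judge Design}\label{sec:ex}

Let $D$ be binary and $Y=\alpha_0+\theta_0D+U$. Suppose $U$ is independent of the judge and has a continuous, compactly supported density that is positive at its $q$-quantile, zero. Judge $k$ assigns treatment with log odds $c(U)+a_k\sqrt{K/n}$. Here $c$ is continuous, and the leniencies $a_k$ are bounded, with variance $\tau^2>0$ across judges. Let $p(U)$ be the treatment probability when $a_k=0$.

A Taylor expansion shows that $\Gamma$ has a single component, with
\[
\varphi\propto D-p(U),\qquad \lambda=\tau^2\,\E\{p(U)[1-p(U)]\}.
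\]
For any $g$ with mean zero, Theorem \ref{thm:normal} and \eqref{eq:Vstar} give
\[
V(g)=\frac{\sigma^2}{\Xi}\left[1+\frac{1+\mathrm{corr}(g,\psi_0)^2}{\lambda\,\mathrm{corr}(g,\varphi)^2}\right],\qquad
V^*=\frac{\sigma^2}{\Xi}\left[1+\frac1\lambda\right].
\]
The efficient estimator measures a judge's leniency by the average of $D-p(U)$ over that judge's other cases. It uses the whole range of outcomes, and it removes the part of the treatment that is explained by selection.

The kernel first stage has $\mathrm{corr}(g_h,\varphi)^2=O(h)$, in line with \eqref{eq:blow}. The least squares first stage has $\mathrm{corr}(D,\varphi)^2=1-\mathrm{Var}[p(U)]/\mathrm{Var}(D)$. It is efficient only when the treatment is exogenous in the limit. For fixed $\lambda$, its variance relative to $V^*$ diverges as selection on $U$ becomes strong.

\section{Conclusion}\label{sec:conc}

We have derived the minimax rate and the efficiency bound for IV-QR with many weak instruments, and we have constructed estimators that attain them. Both results turn on how much of the outcome distribution is informative about the first stage at the quantile of interest.

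Some questions remain. The logarithm in Theorem \ref{thm:rate}(iii) may not be sharp. Section \ref{sec:eff} has an intercept as its only exogenous regressor, and its tuning constants were chosen for simple proofs. Finally, our bounds concern the restriction at a single quantile. Imposing the model at all quantiles simultaneously could lower them.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}

\noindent\hspace*{-1.5em}Alejo, J., A.~F. Galvao, and G. Montes-Rojas (2021). A first-stage representation for instrumental variables quantile regression. arXiv:2102.01212.

Andrews, I. and A. Mikusheva (2022). Optimal decision rules for weak GMM. \emph{Econometrica} 90, 715--748.

Angrist, J.~D., G.~W. Imbens, and A.~B. Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14, 57--67.

Bekker, P.~A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

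Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique} 334, 495--500.

Chamberlain, G. and G. Imbens (2004). Random effects estimators with many instrumental variables. \emph{Econometrica} 72, 295--306.

Chao, J.~C., N.~R. Swanson, J.~A. Hausman, W.~K. Newey, and T. Woutersen (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory} 28, 42--86.

Chen, X. and K. Kato (2020). Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. \emph{Probability Theory and Related Fields} 176, 1097--1163.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.

Chernozhukov, V. and C. Hansen (2006). Instrumental quantile regression inference for structural and treatment effect models. \emph{Journal of Econometrics} 132, 491--525.

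Chernozhukov, V. and C. Hansen (2008). Instrumental variable quantile regression: A robust inference approach. \emph{Journal of Econometrics} 142, 379--398.

Chioda, L. and M. Jansson (2009). Optimal invariant inference when the number of instruments is large. \emph{Econometric Theory} 25, 793--805.

de Castro, L., A.~F. Galvao, D.~M. Kaplan, and X. Liu (2019). Smoothed GMM for quantile models. \emph{Journal of Econometrics} 213, 121--144.

Fernandes, M., E. Guerre, and E. Horta (2021). Smoothing quantile regressions. \emph{Journal of Business and Economic Statistics} 39, 338--357.

Hahn, J. (2002). Optimal inference with many instruments. \emph{Econometric Theory} 18, 140--168.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.

Hwang, J. and Y. Sun (2018). Should we go one step further? An accurate comparison of one-step and two-step procedures in a generalized method of moments framework. \emph{Journal of Econometrics} 207, 381--405.

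Ingster, Yu.~I. and I.~A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kaplan, D.~M. and Y. Sun (2017). Smoothed estimating equations for instrumental variables quantile regression. \emph{Econometric Theory} 33, 105--157.

Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.

Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics} 204, 86--100.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

Newey, W.~K. and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77, 687--719.

Nolan, D. and D. Pollard (1987). $U$-processes: Rates of convergence. \emph{Annals of Statistics} 15, 780--799.

S\o lvsten, M. (2020). Robust estimation with many instruments. \emph{Journal of Econometrics} 214, 495--512.

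van der Laan, L., N. Kallus, and A. Bibaut (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.

van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, R., K.~C.~G. Chan, and T. Ye (2025). GMM with many weak moment conditions and nuisance parameters: General theory and applications to causal inference. arXiv:2505.07295.
\par\endgroup

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix of Proofs}

Below, $C$ denotes constants that do not depend on $n$, $K$, or $\mu$. A class $\mathcal F$ with envelope $F$ is \emph{VC-type} if its $L_2(Q)$ covering numbers at radius $\varepsilon\|F\|_{Q,2}$ are bounded by a fixed polynomial in $1/\varepsilon$, uniformly over finitely supported $Q$. Half-space indicators and functions $G'((x'\beta-y)/h)$ form such classes. The property is preserved by sums, products, and multiplication by a fixed function (Nolan and Pollard, 1987). All classes below arise in this way, with polynomials that do not depend on $n$ or $K$.

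We use three standard inequalities. For a VC-type class and an iid sample of size $n$, let $S$ be the largest absolute deviation of a sample mean from its expectation. Then
\begin{gather}
(\E S^2)^{1/2}\le C\|F\|_2/\sqrt n, \label{M1}\\
P\Big(S>C\big[\|F\|_2(1+\sqrt x)/\sqrt n+\|F\|_\infty x/n\big]\Big)\le e^{-x}\quad(x>0); \label{M2}
\end{gather}
see van der Vaart and Wellner (1996, Theorem 2.14.1) and Bousquet (2002). For a VC-type class of symmetric kernels of order two, let $S^{(2)}$ be the largest absolute value of the degenerate term in the Hoeffding decomposition of the $U$-statistic. Then
\begin{equation}\label{M3}
\E S^{(2)}\le C\|F\|_2/n;
\end{equation}
see Nolan and Pollard (1987) and Chen and Kato (2020, \S5).

\subsection*{Proof of Theorem \ref{thm:rate}(i)}

We compare two mixtures over random signs, a technique from nonparametric testing (Ingster and Suslina, 2003). Put $h=\max(h_n,1/\mu)\le1$ and $\delta=2c\,\epsilon_n$. Since $\sqrt{K/h_n}/\mu^2=\kappa_n^{3/2}h_n^{-1/2}\le h_n$, we have $\epsilon_n\le2h$. Thus $\delta\le h/2$ when $c\le1/8$.

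\subsubsection*{Construction}
There are $K'=K-d+2$ equally likely judges. Let $X=(1,D,X_3,\dots,X_d)'$, where $D,X_3,\dots,X_d$ are independent uniform signs, independent of the judge. Let $Z$ consist of the judge dummies multiplied by $\sqrt{K'}$, followed by $X_3,\dots,X_d$. Then $\E(ZZ')=I_K$ and $\|Z\|^2=K$.

Fix a distribution function $F_0$ with a smooth, compactly supported density $f_0$, such that $F_0(y)=q+c_0y$ on $[-d-1,d+1]$ for some $c_0\in(0,1/4]$. Fix smooth cutoffs $\chi$ and $\phi$, equal to one on $[-d,d]$ and $[-1/2,1/2]$ and supported in $[-d-1,d+1]$ and $[-1,1]$, respectively. Let
\[
A_1(y)=y\,\phi(y/h),\qquad A_2(y)=y\chi(y)-A_1(y).
\]
Their derivatives are bounded uniformly in $h$. Given signs $a_k,e_k$ and $t\in\{0,\delta\}$, let the distribution function of $Y$ given $X$ and judge $k$ be
\[
F_0(y)+2\pi\big\{D[a_kA_1(y)+e_kA_2(y)]-t\,a_k\chi(y)\big\}.
\]
For small $\pi_0$ this is a distribution function, and its density is at least $c_0/2$ on $[-d-1,d+1]$. The H\"older norm of the density is at most $C(1+\pi h^{-s})\le2C$. So Assumptions \ref{a:Z} and \ref{a:f} hold for large $L_0$.

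For $\beta\in\B$ we have $|X'\beta|\le d$, so the mean of $\psi_\beta$ for judge $k$ is
\[
M_k(\beta)=c_0\beta_1+2\pi a_k(\bar A_1-t)+2\pi e_k\bar A_2,\qquad \bar A_i=\E[DA_i(X'\beta)],
\]
and $\bar A_1+\bar A_2=\beta_2$. At $\beta_0=(0,t,0,\dots,0)'$ we have $\bar A_1=t$ and $\bar A_2=0$. Hence $M_k(\beta_0)=0$, and Assumption \ref{a:model} holds.

Draw all signs independently and uniformly. With probability tending to one, the matrix $K'^{-1}\sum_k(1,a_k,e_k)'(1,a_k,e_k)$ has all eigenvalues at least $1/2$. On this event, the judge dummies contribute to $\|m(\beta)\|^2$ the amount
\[
\frac1{K'}\sum_kM_k(\beta)^2\ge\tfrac12c_0^2\beta_1^2+2\pi^2\big[(\bar A_1-t)^2+\bar A_2^2\big]\ge\tfrac12c_0^2\beta_1^2+\pi^2(\beta_2-t)^2 .
\]
For $l\ge3$, comparing $X_l=1$ with $X_l=-1$ gives $|\E(X_l\psi_\beta)|\ge(c_0-C\pi)|\beta_l|$. So Assumption \ref{a:id} also holds on this event when $\pi_0$ is small.

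\subsubsection*{Distance between the mixtures}
Reveal the $e_k$, and let $Q_t$ be the law of the sample averaged over the $a_k$. For judge $k$, the density of $Y$ given $D$ is $p_k(1+a_ku+a_kv)$, where
\[
p_k=f_0+2\pi De_kA_2',\qquad u=2\pi DA_1'/p_k,\qquad v=-2\pi t\chi'/p_k .
\]
The function $u$ vanishes outside the band $\{|y|\le h\}$, and $v$ vanishes inside it. Both integrate to zero against $p_k$, and the band has probability $2c_0h\le1/2$.

Condition on the judge assignments, on which observations lie in the band, and on the values of those observations. This information has the same law under $Q_0$ and $Q_\delta$, and given it the judges are independent. Suppose a judge has $N_1$ observations in the band and $N_2$ outside, and let $\hat a$ be the conditional mean of that judge's sign.

Let $p_\pm$ be the joint densities of the $N_1$ band observations under the two signs. Since $|u|\le C\pi$ and squared Hellinger distance is subadditive over products,
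\begin{equation}\label{eq:post}
\E(\hat a^2\mid N_1,N_2)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le C\pi^2N_1 .
\end{equation}
Under $Q_0$ the other $N_2$ observations are iid and do not depend on the sign. Their likelihood ratio under $Q_\delta$ is
\[
\mathcal L=\sum_{a=\pm1}\frac{1+a\hat a}2\prod_{i=1}^{N_2}(1+av_i).
\]
Under $Q_0$ the $v_i$ have mean zero and variance $\eta\le C\pi^2\delta^2\le1$. With $x=N_2\eta$,
\[
\E_{Q_0}\mathcal L^2=\frac{1+\hat a^2}2(1+\eta)^{N_2}+\frac{1-\hat a^2}2(1-\eta)^{N_2}\le\cosh x+\hat a^2\sinh x .
\]
The conditional Kullback--Leibler divergence is at most $\log\E_{Q_0}\mathcal L^2\le\min(x,\ x^2/2+\hat a^2x)$.

The counts are multinomial and $K\le n$, so $\E N_2\le Cn/K$, $\E N_2^2\le C(n/K)^2$, and $\E(N_1N_2)\le Ch(n/K)^2$. Summing over judges and using \eqref{eq:post} and $\delta^2\le h$,
\[
\mathrm{KL}(Q_\delta,Q_0)\le C\min\big\{\mu^2\delta^2,\ \mu^4h\delta^2/K\big\}.
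\]
If $\epsilon_n\le2/\mu$, the first term is at most $16c^2$. Otherwise $1/\mu<\sqrt{K/h_n}/\mu^2\le h_n$, so $h=h_n$ and the second term is at most $16c^2$.

For small $c$, Pinsker's inequality bounds the total variation distance by $1/4$. Any estimator of the second coefficient then errs by at least $\delta/2=c\epsilon_n$ with probability at least $3/8$ under one of the two mixtures. Discarding the signs for which Assumption \ref{a:id} fails costs $o(1)$. \qed

\subsection*{Proof of Theorem \ref{thm:rate}(ii--iii)}

All statements are uniform over $\mathcal P_n$. By Assumption \ref{a:Z} and Cauchy--Schwarz, $\|\E(Zu)\|\le(\E u^2)^{1/2}$ for any random variable $u$. Applying this to Taylor remainders of $f_{U|Z,X}$ gives three facts, with constants free of $K$:
\begin{enumerate}
\item[(a)] $m$ is Lipschitz on $\R^d$;
\item[(b)] $J(\beta)$ is within $C\|\beta-\bar\beta\|^s$ of its Taylor polynomial of degree $\lceil s\rceil-1$ at any point $\bar\beta$;
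\item[(c)] $\|\E\hat J_h(\beta)-J(\beta)\|\le Ch^s$.
\end{enumerate}
Take an $n^{-2}$-net of $\B$ with $O(n^{2d})$ points. Let $\mathcal V$ be the set of unit vectors $m(\beta)/\|m(\beta)\|$ at the net points where $m(\beta)\neq0$.

\begin{lemma}\label{lem:pilot}
$\tilde\beta-\beta_0=O_p(\kappa_n+\mu^{-1}\log n)$.
\end{lemma}

\begin{proof}
The argument follows Kim and Pollard (1990). Let $\nu(\beta)$ be the sample mean of $Z_j\psi_{\beta,j}-m(\beta)$ on the first part. Divided by its number of terms, the criterion equals
\[
\|m(\beta)\|^2+2m(\beta)'\nu(\beta)+R(\beta),
\]
where $R$ is the degenerate term. Apply \eqref{M2} to $\{v'Z\psi_\beta\}$ for each $v\in\mathcal V$, with $x$ a large multiple of $\log n$. Since $K\le n$, with probability tending to one, $|v'\nu(\beta)|\le Cn^{-1/2}\log n$ for all $v\in\mathcal V$ and all $\beta$. By (a) and $\|\nu\|\le C\sqrt n$, it follows that
\begin{equation}\label{eq:lin}
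|m(\beta)'\nu(\beta)|\le C\|m(\beta)\|n^{-1/2}\log n+C/n\qquad\text{for all }\beta\in\B .
\end{equation}

For $\|\beta-\beta_0\|\le t$, the differences between the kernels at $\beta$ and $\beta_0$ have envelope $2|Z_1'Z_2|\,1\{\min(|U_1|,|U_2|)\le Lt\}$. Its second moment is at most $CKt$. So \eqref{M3} gives
\[
\E\sup_{\|\beta-\beta_0\|\le t}|R(\beta)-R(\beta_0)|\le C\sqrt{Kt}/n .
\]
Let $t_0=T(\kappa_n+\mu^{-1}\log n)$ with $T$ large. If \eqref{eq:lin} holds and $\|\tilde\beta-\beta_0\|>t_0$, then minimality of $\tilde\beta$ and Assumption \ref{a:id} imply $|R(\tilde\beta)-R(\beta_0)|\ge\pi^2\|\tilde\beta-\beta_0\|^2/2$. By Markov's inequality on dyadic shells, this has probability at most
\[
\sum_{k\ge0}\frac{C\sqrt{K2^kt_0}}{\mu^2(2^kt_0)^2}\le C(\kappa_n/t_0)^{3/2}\le CT^{-3/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:proj}
Suppose $\kappa_n=o(b_n)$ and $\mu b_n/\log n\to\infty$. Let $c_1$ be small enough and $c_1b_n/2\le h\le c_1b_n$. There are $T_n=O_p(1)$ such that, with probability tending to one, every $\beta\in\B$ with $\|\beta-\tilde\beta\|\le h$ satisfies
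\[
\|\beta-\beta_0\|\le\mu^{-1}+T_n\,\epsilon_n\sqrt n\,\|\Pi_hm(\beta)\| .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:pilot}, $\tilde\beta-\beta_0=o_p(h)$. Condition on the first part of the sample, on the event $\|\tilde\beta-\beta_0\|\le h$. Place the Jacobians of Step 2 side by side in a $K\times dr^d$ matrix $\hat{\mathbf J}$. Write $\hat{\mathbf J}=\mathbf J+\mathbf E$, where $\mathbf J$ is its expectation.

Tensor Lagrange interpolation on the grid of Step 2 reproduces polynomials of degree $r-1$. By (b) and (c), on the ball of radius $h$ about $\tilde\beta$, the matrix $J(\cdot)$ is therefore within $Ch^s$ of a linear combination of the blocks of $\mathbf J$ with bounded coefficients.

Take $\beta$ in this ball with $t=\|\beta-\beta_0\|\ge1/\mu$; otherwise there is nothing to prove. Let $w=m(\beta)/t$, so that $\|w\|\ge\pi$. Integrating $J$ along the segment from $\beta_0$ to $\beta$ yields a vector $a$ with
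\begin{equation}\label{eq:approx}
\|a\|\le C,\qquad\|\mathbf Ja-w\|\le Ch^s\le\pi/4 .
\end{equation}
The last inequality is what fixes $c_1$.

Since the conditional density is bounded, $\E\|\mathbf E\|^2\le CK/(nh)$. For a fixed unit vector $v$, each entry of $v'\mathbf E$ is an average of centered terms with variance at most $C/h$ and absolute value at most $C\sqrt K/h$. Bernstein's inequality and $K\le n$ give
\[
\frac1\pi\max_{v\in\mathcal V}\|v'\mathbf E\|=O_p\left(\sqrt{\frac{\log n}{\mu^2h}}+\frac{\log n}{\mu h}\right)=o_p(1).
\]
Because $\|m(\beta)\|\ge n^{-1/2}$, the vector $w/\|w\|$ is within $Cn^{-3/2}$ of $\mathcal V$. Also $n^{-3/2}\|\mathbf E\|=o_p(\pi)$. So with probability tending to one, $|w'\mathbf Ea|\le\|w\|\pi/4$ for all such $\beta$ simultaneously.

Together with \eqref{eq:approx}, this shows that $z=\hat{\mathbf J}a$ satisfies
\[
z'w\ge\|w\|^2/2,\qquad\|z\|\le C\|w\|(1+\|\mathbf E\|/\pi).
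\]
As $z$ lies in the range of $\Pi_h$,
\[
\|\Pi_hm(\beta)\|\ge t\,\frac{z'w}{\|z\|}\ge\frac{\pi t}{C(1+\|\mathbf E\|/\pi)} .
\]
Finally, $\pi^{-1}(1+\|\mathbf E\|/\pi)=O_p(\sqrt n\,\epsilon_n)$, because $h\asymp h_n$.
\end{proof}

The projection $\Pi_h$ has rank at most $dr^d$ and is independent of the third part of the sample. Applying \eqref{M1} to each vector of an orthonormal basis of its range,
\begin{equation}\label{eq:third}
\E\sup_\beta\|\Pi_h[\hat m(\beta)-m(\beta)]\|^2\le C/n .
\end{equation}
It suffices to prove the theorem along subsequences on which $\kappa_n/b_n$ and $\mu b_n/\log n$ have limits in $[0,\infty]$.

For (ii), first suppose $\kappa_n/b_n\to0$. Then Lemma \ref{lem:proj} applies, and $\beta_0$ is feasible in Step 3 with probability tending to one. By \eqref{eq:third}, $\|\Pi_hm(\hat\beta)\|=O_p(n^{-1/2})$, and the lemma gives the result. If instead $\kappa_n/b_n$ is bounded away from zero, then $h_n\le C\kappa_n\le C\epsilon_n$. The result follows from Lemma \ref{lem:pilot} and $\|\hat\beta-\tilde\beta\|\le c_1b_n$.

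For (iii), \eqref{eq:third} and Markov's inequality show that $\max_{h\in\mathcal H}\sup_\beta\|\Pi_h[\hat m(\beta)-m(\beta)]\|\le n^{-1/2}\log n$ except with probability $O(1/\log n)$. On this event $\beta_0$ belongs to the set defining $\hat\beta_A$, so
\[
\|\hat\beta_A-\tilde\beta\|\le\|\beta_0-\tilde\beta\|+1/n,\qquad\max_{h\in\mathcal H}\|\Pi_hm(\hat\beta_A)\|\le2n^{-1/2}\log n .
\]
If the hypotheses of Lemma \ref{lem:proj} hold, apply it with a suitable $h\in\mathcal H$. If not, either $\kappa_n\le C\epsilon_n$ or $\kappa_n\le b_n\le C\mu^{-1}\log n$, and Lemma \ref{lem:pilot} suffices. \qed

\subsection*{Proof of Theorem \ref{thm:normal}}

Let $\mathcal T_nu=\sqrt{n/K}\,\E[Zu(W)]=\int\zeta_nu\,dP$, so that $(\mathcal T_nu)'\mathcal T_nv=\ip u{\Gamma_nv}$. Assumption \ref{a:seq} gives $\mathcal T_n\psi_{\beta_n}=0$. For large $n$ it also gives $\sup_w\|\zeta_n(w)\|\le C$ and $\E[u(W)^2\mid Z]\le2\|u\|^2$.

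\begin{lemma}\label{lem:U}
If $u$ and $v$ range over VC-type classes with envelopes $\bar u$ and $\bar v$, then
\[
\E\sup_{u,v}\big|\hat\Gamma_k(u,v)-\ip u{\Gamma_nv}\big|\le C\|\bar u\|\,\|\bar v\|\,\frac n{n_k\sqrt K}.
\]
\end{lemma}

\begin{proof}
Let $\nu(v)$ be the centered sample mean of $Z_jv(W_j)$. The linear terms of the Hoeffding decomposition are $\sqrt{n/K}\,(\mathcal T_nu)'\nu(v)$ and the same expression with $u$ and $v$ exchanged. We have
\[
\sup_{u,v}|(\mathcal T_nu)'\nu(v)|\le\int\bar u(w)\sup_v|\zeta_n(w)'\nu(v)|\,dP(w).
\]
By \eqref{M1}, its expectation is at most $C\|\bar u\|\|\bar v\|/\sqrt{n_k}$. Since $\E(Z_1'Z_2)^2=K$, \eqref{M3} bounds the degenerate term by $C(n/K)\sqrt K\|\bar u\|\|\bar v\|/n_k$.
\end{proof}

\subsubsection*{Expansion of the mean}
Suppose $u_n\to u$ uniformly, with $u$ continuous. By dominated convergence, as $n\to\infty$ and $\beta,\bar\beta\to\beta_0$,
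\begin{equation}\label{eq:drift}
\begin{split}
\ip{u_n}{\psi_\beta-\psi_{\bar\beta}}&=\E_P\int_{X'\bar\beta}^{X'\beta}u_n(y,D)f(y\mid D)\,dy\\
&=\E_P\big[f_D\,u(X'\beta_0,D)X'\big](\beta-\bar\beta)+o(\|\beta-\bar\beta\|).
\end{split}
\end{equation}
Use this with $\bar\beta=\beta_n$, first for $u_n=1+\E\xi_n(\cdot,Z)$ and then for $u_n=\Gamma_ng$. We obtain
\begin{equation}\label{eq:H}
\begin{pmatrix}\E_{P_n}\psi_\beta\\ \ip g{\Gamma_n\psi_\beta}\end{pmatrix}=H(\beta-\beta_n)+o(\|\beta-\beta_n\|),\qquad
H=\E_P\left[f_D\begin{pmatrix}1\\(\Gamma g)(X'\beta_0,D)\end{pmatrix}X'\right].
\end{equation}
The Schur complement of the top left entry of $H$ is $\ip g{\gamma'}$, so $H$ is nonsingular. With $\hat g$ in place of $g$, \eqref{eq:H} holds with an $o_p$ remainder, since $\Gamma_n\hat g\to\Gamma g$ uniformly in probability.

\subsubsection*{The pilot}
The population criterion is $Q_n(\beta)=(\E_{P_n}\psi_\beta)^2+\ip{\psi_\beta}{\Gamma_n\psi_\beta}$. By \eqref{eq:H} and Cauchy--Schwarz, $Q_n(\beta)\ge\|\beta-\beta_n\|^2/C$ on a fixed neighborhood of $\beta_0$ for large $n$. The same bound holds on the rest of $\B$, because $Q_n$ converges uniformly to a continuous function that vanishes only at $\beta_0$. By Lemma \ref{lem:U} and \eqref{M1}, the sample criterion is uniformly within $O_p(K^{-1/2}\log K)$ of $Q_n$. Hence $\tilde\beta-\beta_n=o_p(K^{-1/5})$.

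\subsubsection*{Linear representation}
Let $\Psi(\beta)$ stack $\hat P_2\psi_\beta$ and $\hat\Gamma_2(\hat g,\psi_\beta)$. The class $\{\psi_\beta-\psi_{\beta_n}:\|\beta-\beta_n\|\le2K^{-1/5}\}$ has an envelope of norm $o(1)$. Conditionally on the first part of the sample, Lemma \ref{lem:U}, \eqref{M1}, and \eqref{eq:H} give, uniformly over such $\beta$,
\[
\Psi(\beta)=\Psi^0+H(\beta-\beta_n)+o_p\big(K^{-1/2}+\|\beta-\beta_n\|\big),\qquad
\Psi^0=\begin{pmatrix}0\\\hat\Gamma_2(g,\psi_{\beta_n})\end{pmatrix}=O_p(K^{-1/2}).
\]
Here we used $K=o(n)$ for the first coordinate, and Lemma \ref{lem:U} once more to replace $\hat g$ by $g$.

The point $\beta_n-H^{-1}\Psi^0$ is feasible with probability tending to one, and $\Psi=o_p(K^{-1/2})$ there. So $\Psi(\hat\beta(\hat g))=o_p(K^{-1/2})$, and
\[
\sqrt K\big(\hat\theta(\hat g)-\theta_n\big)=-\ip g{\gamma'}^{-1}\sqrt K\,\hat\Gamma_2(g,\psi_{\beta_n})+o_p(1).
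\]

\subsubsection*{Asymptotic normality}
We use the martingale argument of Hall (1984). By the Cram\'er--Wold device we may take $g$ scalar. Since $n_2/n\to1$, we may write $n$ for $n_2$. With $x_i=Z_i\psi_{\beta_n,i}$ and $y_i=Z_ig(W_i)-\E[Zg(W)]$,
\[
\sqrt K\,\hat\Gamma_2(g,\psi_{\beta_n})=\frac1{\sqrt n}\sum_i(\mathcal T_ng)'x_i+\frac1{(n-1)\sqrt K}\sum_{i\ne j}y_j'x_i .
\]
We have $\E x_ix_i'=\sigma^2I$. In operator norm, $\E y_iy_i'=\|g\|^2I+o(1)$ and $\E x_iy_i'=\ip g{\psi_0}I+o(1)$. The two sums are uncorrelated, so the variance converges to $\sigma^2\ip g{\Gamma g}+\sigma^2\|g\|^2+\ip g{\psi_0}^2$.

Let $v_i=(x_i',y_i')'$ and $\Sigma=\E v_iv_i'$, so that $\|\Sigma\|\le C$ and $\|v_i\|^2\le CK$. Let $s_i=\sum_{j<i}(y_j',x_j')'$ and $t=((\mathcal T_ng)',0')'$. The statistic is the sum of the martingale differences
\[
\Delta_i=v_i'\left[\frac t{\sqrt n}+\frac{s_i}{(n-1)\sqrt K}\right].
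\]
Now $\mathrm{Var}(t'\Sigma s_i)\le Cn$ and $\mathrm{Var}(s_i'\Sigma s_i)\le C(nK^2+n^2K)$. By Minkowski's inequality, the sum of the conditional variances of the $\Delta_i$ has standard deviation $O(K^{-1/2})$. Also $\E(v_i't)^4\le CK$, and conditioning on $v_i$ gives $\E(v_i's_i)^4\le C(nK^3+n^2K^2)$. Thus $\sum_i\E\Delta_i^4\le CK/n\to0$, and the martingale central limit theorem applies. \qed

\subsection*{Proof of Theorem \ref{thm:bound}}

\subsubsection*{Construction}
Fix an integer $R$. Let $\Phi$ be the vector of the functions $\sqrt{\lambda_l}\varphi_l$ with $l\le R$, or of all of them if there are fewer. Since $\Gamma1=\Gamma\psi_0=0$, we have $\ip\Phi1=\ip\Phi{\psi_0}=0$.

There are $K+1$ equally likely judges, and $N=n/(K+1)$. Code judge $k$ by a vertex $z_k\in\R^K$ of the regular simplex with $z_k'z_l=(K+1)1\{k=l\}-1$. Then Assumption \ref{a:seq}(ii) holds. Give the judges independent vectors $a_k$, whose coordinates are independent standard normals clipped at $\pm R$. Let $\tau_R^2$ be the variance of one coordinate.

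By the implicit function theorem, $\ip1{\psi_\beta}=0$ defines a function $\alpha(\theta)$ near $\theta_0$, with gradient $-\bar D$ at $\theta_0$. For $t\in\R^{d-1}$, let $\theta_n=\theta_0+t/\sqrt K$ and $\alpha_n=\alpha(\theta_n)$. Define
\[
\xi_n(w,z_k)=N^{-1/2}a_k'\big[\Phi(w)+v\,\psi_0(w)\big],\qquad v=-\frac{\ip\Phi{\psi_{\beta_n}}}{\ip{\psi_0}{\psi_{\beta_n}}} .
\]
For large $n$, $1+\xi_n$ is a density. The choice of $v$ makes the quantile restriction hold exactly at $\beta_n$ for every judge. By \eqref{eq:drift},
\begin{equation}\label{eq:v}
\sqrt K\,v_l\to-\sigma^{-2}\sqrt{\lambda_l}\,(\Lambda\varphi_l)'t .
\end{equation}
With $\hat S$ the sample covariance matrix of the $a_k$,
\[
\Gamma_n(w,\tilde w)=\tfrac{K+1}K\,[\Phi(w)+v\psi_0(w)]'\hat S\,[\Phi(\tilde w)+v\psi_0(\tilde w)].
\]
This converges uniformly, in probability, to $\Gamma^R(w,\tilde w)=\tau_R^2\Phi(w)'\Phi(\tilde w)$.

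\subsubsection*{Local asymptotic normality}
Average the law of the sample over the $a_k$, and regard it as a model indexed by $t$. Expectations in this step are under $t=0$, where $v=0$. Condition on the judge assignments. Since $N/\log K\to\infty$, we may suppose that the caseloads satisfy $\max_k|N_k/N-1|\to0$.

The judges are independent. With $\mathcal D_k$ the data of judge $k$, that judge's likelihood ratio is
\[
\mathcal L_k=\E\Big[\prod_{i=1}^{N_k}\big(1+N^{-1/2}(a_k'v)\eta_i\big)\,\Big|\,\mathcal D_k\Big],\qquad
\eta_i=\frac{\psi_0(W_i)}{1+N^{-1/2}a_k'\Phi(W_i)} .
\]
Given $a_k$, the $\eta_i$ are iid, bounded, and have mean zero. In the expansion of the product, the terms of degree two and higher are therefore orthogonal, with total second moment $O(\|v\|^4)$. Hence
\[
\mathcal L_k=1+v'S_k+\rho_k,\qquad S_k=\E\Big[a_kN^{-1/2}\sum_i\eta_i\,\Big|\,\mathcal D_k\Big],
\]
where $\E\rho_k=0$, $\E\rho_k^2\le CK^{-2}$, $\E S_k=0$, and $\E\|S_k\|^4\le C$. Constants here may depend on $R$ and $t$.

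Given $a_k$, the differences $\eta_i-\psi_0(W_i)$ have mean zero and are $O(N^{-1/2})$. So, up to an error that vanishes in mean square,
\[
S_k=\E(a_k\mid\mathcal D_k)\;N^{-1/2}\sum_i\psi_0(W_i).
\]
Let $x=N^{-1/2}\sum_i\Phi(W_i)$ and $\Omega=\mathrm{diag}(\lambda_l)$. Given $a_k$, the pair $(x,N^{-1/2}\sum_i\psi_0(W_i))$ converges in law to independent $N(\Omega a_k,\Omega)$ and $N(0,\sigma^2)$ variables. The log likelihood of a value $a$ for $a_k$ is $a'x-a'\Omega a/2+o_p(1)$, uniformly over the bounded support of $a$. The posterior mean therefore converges, jointly with this pair, to the posterior mean in the Gaussian model.

With the fourth moment bound, this gives $\E S_kS_k'\to\sigma^2\mathrm{diag}(\omega_{l,R})$ uniformly in $k$. Here
\[
\omega_{l,R}=\mathrm{Var}\big[\E(a\mid\sqrt{\lambda_l}\,a+\varepsilon)\big],
\]
where $a$ is a clipped standard normal and $\varepsilon$ is an independent standard normal.

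The moment bounds imply that $\sum_k\rho_k$, $\sum_k\rho_k^2$, and $\max_k|\mathcal L_k-1|$ are all $o_p(1)$. Consequently,
\[
\sum_k\log\mathcal L_k=v'\sum_kS_k-\frac12\sum_k(v'S_k)^2+o_p(1).
\]
By \eqref{eq:v}, Lyapunov's theorem, and the law of large numbers, the model is locally asymptotically normal in $t$ with information
\[
\mathcal I_R=\sigma^{-2}\sum_{l\le R}\omega_{l,R}\,\lambda_l(\Lambda\varphi_l)(\Lambda\varphi_l)' .
\]

\subsubsection*{Removing the truncation}
As $R\to\infty$, Bayes' formula and dominated convergence give $\omega_{l,R}\to\lambda_l/(1+\lambda_l)$, the value for an unclipped normal. Also $\omega_{l,R}\le1$ and $\sum_l\lambda_l\|\Lambda\varphi_l\|^2=\mathrm{tr}\,\Xi<\infty$. Hence $\mathcal I_R\to(V^*)^{-1}$. By Mercer's theorem, $\Gamma^R\to\Gamma$ uniformly.

For large $R$, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives
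\[
\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}\ \E_t\,\ell\big(\sqrt K(\check\theta_n-\theta_n)\big)\ge\E\,\ell\big(N(0,\mathcal I_R^{-1})\big).
\]
The risk on the left is an average over the $a_k$, and $\ell$ is bounded. So there is an $n_R$ such that, for each $n\ge n_R$, some fixed $t$ and fixed $(a_k)$ give a risk of at least $\E\,\ell(N(0,\mathcal I_R^{-1}))-1/R$, while
\[
\sup|\Gamma_n-\Gamma^R|+\sup|\xi_n|+\|\beta_n-\beta_0\|\le1/R .
\]
Take $n_R$ strictly increasing, and use this design for $n_R\le n<n_{R+1}$. The resulting sequence satisfies Assumption \ref{a:seq} and has the stated risk. \qed

\subsection*{Proof of Theorem \ref{thm:feasible}}

Assumption \ref{a:limit}(ii) makes $\ip{g^*}{\gamma'}=\ip{(I+\Gamma)^{-1}\gamma}{\gamma'}$ nonsingular. By Theorem \ref{thm:normal}, it suffices to show that $\|\hat g-g^*\|=o_p(1)$ and $\hat b'\hat A^{-1}\hat b\to\ip\gamma{g^{*\prime}}$ in probability.

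The pilot is consistent, by the proof of Theorem \ref{thm:normal} with $g=g^*$. Then \eqref{M1} and dominated convergence give $\hat D\to\bar D$ in probability. Let $\gamma_n=\Gamma_n[(D-\hat D)\hat k]$. Since $\int|\hat k|\,dP\le C$ and $\Gamma_n$ converges uniformly to the uniformly continuous $\Gamma$, we have $\gamma_n\to\gamma$ uniformly in probability.

\subsubsection*{Sampling error}
Define $A$ and $b$ like $\hat A$ and $\hat b$, but with $\hat P_1$ replaced by $\E_{P_n}$ and $\hat\Gamma_1(u,v)$ replaced by $\ip u{\Gamma_nv}$. Thus $b_{l\cdot}=\ip{\iota_l}{\gamma_n'}$ and $\|b\|=O_p(1)$.

The functions $\hat k$ and $D\hat k$ lie in VC-type classes with envelope $C\log K$, and $M=O(\log^dK)$. Lemma \ref{lem:U} and \eqref{M1} therefore give
\[
\|\hat A-A\|+\|\hat b-b\|=O_p\big(K^{-1/2}\log^CK\big).
\]
The eigenvalues of $A$ are at least $K^{-1/5}$. Hence $\hat A^{-1}\hat b-A^{-1}b$ and $\hat b'\hat A^{-1}\hat b-b'A^{-1}b$ are both $O_p(K^{-1/10}\log^CK)$.

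Let $g_n=b'A^{-1}(\iota_1,\dots,\iota_M)'$. We have shown that $\sup|\hat g-g_n|=o_p(1)$, and $b'A^{-1}b=\ip{\gamma_n}{g_n'}$. It remains to prove that $\|g_n-g^*\|=o_p(1)$.

\subsubsection*{Approximation error}
Work with one coordinate at a time, and identify a step function with its vector of coefficients, written in bold. By definition, $\mathbf u'A\mathbf g_n=\ip u{\gamma_n}$ for every step function $u$.

Since $g^*$ is uniformly continuous, there are step functions $g^\circ$ with bounded coefficients that converge to $g^*$ uniformly on $\mathcal W$. For $u=g_n-g^\circ$,
\[
\mathbf u'A\mathbf u=\big\langle u,\ \gamma_n-[1+\E\xi_n(\cdot,Z)]g^\circ-\Gamma_ng^\circ\big\rangle-K^{-1/5}\mathbf u'\mathbf g^\circ .
\]
By \eqref{eq:fred}, the first term is $o_p(1)\|u\|$. The second is at most $C(MK^{-1/5})^{1/2}K^{-1/10}\|\mathbf u\|$ in absolute value, and $MK^{-1/5}\to0$. On the other hand, $\mathbf u'A\mathbf u\ge\|u\|^2/2+K^{-1/5}\|\mathbf u\|^2$ for large $n$. Therefore $\mathbf u'A\mathbf u\le o_p(1)(\mathbf u'A\mathbf u)^{1/2}$, which gives $\|u\|=o_p(1)$. \qed

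\end{document}
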